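# A Short Convergence Proof for Flexible Stochastic Multi-Agent ADMM With Large Penalty Parameters

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Flex-SADMM, introduced by Wu, Wang and Shi, combines consensus ADMM with variance-reduced gradients and Hessian approximations, and asks each agent to work only once per epoch. We give a short convergence proof based on a potential that depends on the current iterate alone. We assume smooth, possibly nonconvex losses, a convex regularizer, an objective bounded below, bounded positive semidefinite Hessian approximations, and penalties above an explicit threshold. Then almost surely every accumulation point is a KKT point, and the mean squared KKT residuals reach $\varepsilon$ within $O(1/\varepsilon)$ epochs. Read literally, the original theorem also asserts convergence of the whole sequence and the same rate for unsquared residuals. We show that both assertions can fail under these assumptions. We prove both, on every sample path, under a Łojasiewicz inequality and a larger penalty threshold.

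**INDEX TERMS** ADMM, nonconvex consensus optimization, variance reduction, partial participation, Łojasiewicz inequality.

## I. INTRODUCTION

Many learning problems require minimizing a loss over more data than can be processed in one step. Mini-batch gradients make each step cheap but noisy. The stochastic variance reduced gradient (SVRG) method [2] controls the noise with an occasional full gradient, and damped quasi-Newton schemes [3] add curvature information. When the data are spread over several agents, the alternating direction method of multipliers (ADMM) [4] divides the work into local subproblems. Flex-SADMM [1] combines these three devices and allows agents to skip iterations.

Several analyses of nonconvex ADMM are relevant here. In [5], consensus ADMM with exact local solves and intermittent agents is shown to decrease the augmented Lagrangian. Stochastic gradients spoil this monotonicity. The papers [6]–[8] treat SVRG-ADMM with general linear constraints and all blocks active. The SVRG potentials in [6] and [8] contain the previous iterate, the snapshot and recursively defined weights. In [9], a potential with four correction terms covers a class of gradient estimators and leads to convergence of the iterates under a Kurdyka–Łojasiewicz hypothesis. In [10], federated ADMM with partial participation is analyzed by adding prescribed, geometrically decreasing error tolerances to the Lagrangian.

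The only argument we know for Flex-SADMM itself is that of [1, Theorem 1], which follows the pattern of [6]. It uses five lemmas, three correction terms involving past iterates, a backward recursion for the weights, and a separate calculation at the boundary between epochs. Its statement also needs care. It lists no hypotheses, and it omits the squares that appear in the stationarity criterion of [6, Definition 4]. This paper contributes the following.

- We add to the Lagrangian just one term per agent, a multiple of $\|\nabla f_k(x_k)+\lambda_k\|^2$. The resulting potential has no memory, so idle agents and epoch boundaries need no treatment and no weights have to be constructed.
- Under standard smoothness and boundedness assumptions and an explicit penalty threshold, we prove that accumulation points are almost surely KKT points, with the $O(1/\varepsilon)$ bound for squared residuals (Theorem 1).
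- We show that the literal statement, with convergence of the whole sequence and unsquared residuals, is false under these assumptions however large the penalty is. We prove it under a Łojasiewicz inequality and a larger threshold (Theorem 2). We also show that the penalty criterion implicit in [1] has to be replaced.

Several ingredients are borrowed. The Lagrangian calculation, its lower bound and the use of each block's last update come from [5]. The closest potential we know is that of [10], whose tolerance is an upper bound for our correction term. We use the error itself, so no decay has to be imposed on it. Summing the gradient error over an epoch is familiar from SPIDER-type methods [8], [11]. Theorem 2 adapts the finite-length argument of [12], with a uniform length bound in the spirit of [13]. A similar path-by-path treatment of random reshuffling appears in [14].

## II. THE ALGORITHM

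Consider $K$ agents and the problem

$$\min\ \sum_{k=1}^K f_k(x_k)+g(x_0)\quad\text{s.t.}\quad x_k=x_0\in\mathbb R^d,\quad k=1,\dots,K.\tag{1}$$

We call the index $0$ the server, and write $F=g+\sum_k f_k$. For penalties $\rho_k>0$ with sum $\bar\rho$, the augmented Lagrangian is

$$\mathcal L=g(x_0)+\sum_{k=1}^K\Big[f_k(x_k)+\langle\lambda_k,x_k-x_0\rangle+\frac{\rho_k}{2}\|x_k-x_0\|^2\Big].\tag{2}$$

Assumptions 1–3 make explicit the setting used in [1].

*Assumption 1:* Each $f_k$ is the average of finitely many functions $f_{k,i}$ with $L_k$-Lipschitz gradients. The function $g:\mathbb R^d\to\mathbb R$ is convex, and $F^*:=\inf F>-\infty$.

In [1], $f_k$ is written as a sum, but the unbiasedness used there requires the average.

### A. SVRG STRATEGY

The iterations are grouped into epochs $s=0,1,\dots$ of length $T$. At the start of an epoch, agent $k$ stores a snapshot $\tilde x_k=x_k$. When active, it draws a mini-batch $J$ and forms

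$$v=\nabla f_k(\tilde x_k)+\frac1{|J|}\sum_{i\in J}\big[\nabla f_{k,i}(x_k)-\nabla f_{k,i}(\tilde x_k)\big].\tag{3}$$

*Assumption 2:* Every index $0,\dots,K$ is active at least once in each epoch. The active set and the batch sizes may depend on the past, and agent $k$ uses batches of size at least $b_k\ge1$. Given the past and these choices, each batch is sampled uniformly, with or without replacement.

### B. HESSIAN APPROXIMATION SCHEME

An active agent replaces $f_k$ in (2) by a quadratic model at $x_k$ with gradient $v$ and Hessian $B$. It minimizes the result and then updates its multiplier. With $+$ marking new values,

$$v+B(x_k^+-x_k)+\lambda_k+\rho_k(x_k^+-x_0)=0,\qquad \lambda_k^+=\lambda_k+\rho_k(x_k^+-x_0).\tag{4}$$

In [1], $B$ comes from the Sd-REG-LBFGS scheme [3] and enters the analysis only through bounds on its eigenvalues.

*Assumption 3:* Every matrix used by agent $k$ is symmetric and satisfies $0\preceq B\preceq\psi_kI$. It may depend on the current mini-batch.

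### C. FLEX-SADMM

**Algorithm 1** (Flex-SADMM [1]). Start from a deterministic state $(x_0,\{x_k\},\{\lambda_k\})$. In each epoch, take the snapshots and then repeat the following $T$ times.

1. Choose the active set $\mathcal I\subseteq\{0,\dots,K\}$.
2. If $0\in\mathcal I$, replace $x_0$ by the minimizer of $\mathcal L$ in $x_0$.
3. For every agent $k\in\mathcal I$, apply (3) and (4).

*Remark:* An agent reads only its own variables and $x_0$. We may therefore view a run as a sequence of *moves*, each made by the server or by a single agent. The server's update is a Lipschitz map and $\|(B+\rho_kI)^{-1}\|\le1/\rho_k$, so the state after any fixed number of moves has a deterministic bound. All expectations over finitely many epochs are thus finite.

## III. CONVERGENCE ANALYSIS

Put $e_k=\nabla f_k(x_k)+\lambda_k$. The residuals considered in [1] are

$$\|e_k\|,\qquad\|x_k-x_0\|,\qquad\operatorname{dist}\Big(\sum\nolimits_k\lambda_k,\partial g(x_0)\Big),\tag{5}$$

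and a state is a KKT point of (1) when all of them vanish. We combine them into

$$R^2=\sum_k\Big(\frac{\|e_k\|^2}{\rho_k}+\rho_k\|x_k-x_0\|^2\Big)+\frac1{\bar\rho}\operatorname{dist}\Big(\sum\nolimits_k\lambda_k,\partial g(x_0)\Big)^2.$$

Each residual in (5) is at most $\sqrt\kappa\,R$, where $\kappa=\max\{\bar\rho,1/\min_k\rho_k\}$. We use two penalty conditions, each imposed for all $k$, of which the second implies the first:

$$\rho_k\ge8\big(L_k+\psi_k+TL_k/\sqrt{b_k}\big),\tag{6}$$

$$\rho_k\ge8\big(L_k+\psi_k+2TL_k\big).\tag{7}$$

For a move of agent $k$, let $h=x_k^+-x_k$. The errors due to sampling, linearization and the matrix $B$ are collected in one number,

$$q=\|v-\nabla f_k(x_k)\|+(L_k+\psi_k)\|h\|.$$

The first lemma bounds this error. It is the only place where the sampling is used.

*Lemma 1:* Under (6), the moves of agent $k$ in any one epoch satisfy

$$\mathbb E\sum q^2\le(\rho_k/8)^2\,\mathbb E\sum\|h\|^2.$$

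Under (7), the same inequality holds on every sample path without the expectations.

*Proof:* Given in Appendix A.

Next, define the potential

$$\Phi=\mathcal L+\sum_k\frac{3\|e_k\|^2}{\rho_k},\tag{8}$$

and define the *cost* of a move by

$$c=\begin{cases}\bar\rho\,\|x_0^+-x_0\|^2&\text{for the server},\\[2pt] \rho_k\|h\|^2+\big(\|\lambda_k^+-\lambda_k\|^2+\|e_k^+\|^2\big)/\rho_k&\text{for agent }k.\end{cases}$$

*Lemma 2:* If $\rho_k\ge2L_k$ for all $k$, then every state satisfies

$$0\le\Phi-F(x_0)\le4R^2,\tag{9}$$

and every move satisfies

$$\Phi^+-\Phi+\frac c8\le\begin{cases}0&\text{for the server},\\[2pt] 8q^2/\rho_k-\rho_k\|h\|^2/8&\text{for agent }k.\end{cases}\tag{10}$$

*Proof:* Given in Appendix B.

Once every index has moved, the costs control the residuals.

*Lemma 3:* Consider a run of consecutive moves of total cost $D$, in which every index moves at least once and at most $m$ times. Then the final state satisfies $R^2\le12mD$.

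*Proof:* Given in Appendix C.

Let $\Phi_s$ be the potential at the start of epoch $s$, and let $r_s$ be the largest value of $R$ during that epoch. The initial gap $\Delta=\Phi_0-F^*$ plays the role of $\zeta_0^2-\zeta^*$ in [1].

*Theorem 1:* Under Assumptions 1–3 and (6),

$$\sum_{s\ge1}\mathbb E\,r_s^2\le384\,T\Delta.\tag{11}$$

Moreover, the following statements hold.

(a) For every $\varepsilon>0$ and every positive integer $S\ge384\kappa T\Delta/\varepsilon$, there is an epoch $s\le S$ in which, at every iterate, each residual in (5) has mean square at most $\varepsilon$.

(b) The residuals tend to zero in mean square and almost surely. Almost surely, every accumulation point of the iterates is a KKT point.

(c) If $F$ is coercive, then almost surely the iterates are bounded and converge to the set of KKT points.

*Proof:* Given in Appendix D.

As Section IV-A shows, the literal conclusions of [1, Theorem 1] need a further hypothesis. Write $\partial F=\partial g+\sum_k\nabla f_k$. We use the following Łojasiewicz inequality: for some nonempty finite set $V\subset\mathbb R$, some $\theta\in[1/2,1)$ and some $C_0>0$,

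$$\operatorname{dist}(F(z),V)^\theta\le C_0\operatorname{dist}(0,\partial F(z))\quad\text{whenever }F(z)\le\Phi_0.\tag{12}$$

*Theorem 2:* Under Assumptions 1–3, (7) and (12), the whole sequence of iterates converges, on every sample path and in mean, to a possibly random KKT point. There is a deterministic constant $C_1$ such that $\sum_{s\ge1}r_s\le C_1$. Hence, for every positive integer $S\ge\sqrt\kappa\,C_1/\varepsilon$, there is an epoch $s\le S$ in which every iterate satisfies, for all $k$,

$$\mathbb E\|\nabla f_k(x_k)+\lambda_k\|\le\varepsilon,\quad\mathbb E\|x_k-x_0\|\le\varepsilon,\quad\mathbb E\operatorname{dist}\Big(\sum\nolimits_j\lambda_j,\partial g(x_0)\Big)\le\varepsilon.\tag{13}$$

*Proof:* Given in Appendix E.

*Remark:* Condition (12) holds whenever $F$ is coercive and subanalytic, for example for logistic regression with an $\ell_1$ or ridge penalty. Indeed, by [15, Theorem 3.1], a continuous subanalytic function satisfies $|F(z)-F(a)|^{\theta_a}\le C_a\operatorname{dist}(0,\partial F(z))$ near each critical point $a$, for some $C_a$ and some $\theta_a\in(0,1)$. Near a noncritical point this is immediate. Cover the compact set $\{F\le\Phi_0\}$ by finitely many such neighborhoods, let $V$ consist of the corresponding values $F(a)$, and take $\theta\in[1/2,1)$ at least as large as each $\theta_a$. The proofs of the theorems do not use this remark.

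## IV. COUNTEREXAMPLES

Both examples have $d=K=T=1$ and a single data point, so $v=f_1'(x_1)$.

### A. THE NEED FOR A FURTHER HYPOTHESIS

Fix $\alpha\in(0,1)$ and let $g=0$. Let $f_1\ge0$ be a $C^2$ function that equals $0$ for $x\le0$ and $x^{-\alpha}$ for $x\ge1$. Assumption 1 holds, and the minimum is attained. Take any $\rho_1>0$ and any $B$ satisfying Assumption 3.

The server sets $x_0=x_1+\lambda_1/\rho_1$. Starting from $x_1=1$, the update (4) therefore becomes

$$x_1^+=x_1+\frac{\alpha\,x_1^{-1-\alpha}}{\rho_1+B}.$$

The iterates increase, and the increments are bounded away from zero while $x_1$ stays bounded. Hence $x_1\to\infty$, and the sequence has no limit point.

We also have $(x_1^+)^2\le x_1^2+2/\rho_1+1/\rho_1^2$, so $x_1=O(\sqrt s)$ in epoch $s$. Condition (13) forces

$$\alpha x_1^{-1-\alpha}=|f_1'(x_1)|\le|e_1|+|\lambda_1|\le2\varepsilon,$$

which takes $\Omega(\varepsilon^{-2/(1+\alpha)})$ epochs. Thus (13) is not reached in $O(1/\varepsilon)$ epochs. Theorem 1 and Jensen's inequality give (13) in $O(\varepsilon^{-2})$ epochs. Since $\alpha$ can be arbitrarily small, this exponent is optimal under the hypotheses of Theorem 1.

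### B. THE IMPACT OF THE PENALTY

The penalty criterion implicit in [1] is the positivity of the coefficients in [1, eq. (17)]. Take $f_1(x)=-2x^2$, $g(x)=|x|+2x^2$ and $\rho_1=B=4$. Then $F(x)=|x|$, Assumptions 1–3 hold with $L_1=4$, and the only such coefficient equals $4-\frac12-\frac{13}4=\frac14>0$.

Put $u=\lambda_1/4$. While $|x_1+u|\le1/4$, the server returns $x_0=0$, and (4) reads

$$(x_1^+,u^+)=(x_1-u/2,\ x_1+u/2).$$

This map preserves the positive definite form $2x_1^2-x_1u+u^2$. A small nonzero initial state therefore stays on an ellipse, and the residuals $|x_1|$ and $4|u-x_1|$ cannot both tend to zero. So that criterion does not suffice under Assumptions 1–3, and we use (6) in its place. We do not claim that (6) is sharp.

## V. CONCLUSION

Adding the squared errors $\|\nabla f_k(x_k)+\lambda_k\|^2$ to the augmented Lagrangian reduces the analysis of Flex-SADMM to an inequality for a single move and two elementary sums. Under Assumptions 1–3 and (6), this gives almost sure stationarity of accumulation points and the $O(1/\varepsilon)$ bound in mean square. Convergence of the whole sequence and the unsquared $O(1/\varepsilon)$ bound fail in that generality, but follow from the same three lemmas under (7) and (12).

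## APPENDIX

### A. PROOF OF LEMMA 1

Let $\xi=v-\nabla f_k(x_k)$. This is the sample mean minus the full mean of the vectors $\nabla f_{k,i}(x_k)-\nabla f_{k,i}(\tilde x_k)$, each of norm at most $L_k\|x_k-\tilde x_k\|$. Conditionally on the past, the active set and the batch size, we get

$$\mathbb E\big[\|\xi\|^2\,\big|\,\cdot\,\big]\le\frac{L_k^2}{b_k}\|x_k-\tilde x_k\|^2.$$

The agent moves at most $T$ times in the epoch, and each $x_k-\tilde x_k$ is a sum of some of its steps $h$. By Cauchy–Schwarz,

$$\sum\|x_k-\tilde x_k\|^2\le T^2\sum\|h\|^2.$$

Minkowski's inequality now gives

$$\Big(\mathbb E\sum q^2\Big)^{1/2}\le\Big(\frac{TL_k}{\sqrt{b_k}}+L_k+\psi_k\Big)\Big(\mathbb E\sum\|h\|^2\Big)^{1/2},$$

and (6) yields the first claim. For the second, drop the expectations and use (7) with the bound $\|\xi\|\le2L_k\|x_k-\tilde x_k\|$, which holds for every batch. ∎

### B. PROOF OF LEMMA 2

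With $y_k=x_k-x_0$, the difference $\Phi-F(x_0)$ is the sum over $k$ of

$$\big[f_k(x_k)-\langle\nabla f_k(x_k),y_k\rangle-f_k(x_0)\big]+\langle e_k,y_k\rangle+\frac{\rho_k}2\|y_k\|^2+\frac{3\|e_k\|^2}{\rho_k}.$$

The bracket has absolute value at most $\frac{L_k}2\|y_k\|^2\le\frac{\rho_k}4\|y_k\|^2$. Also $|\langle e_k,y_k\rangle|\le\frac{\rho_k}4\|y_k\|^2+\|e_k\|^2/\rho_k$. Each summand thus lies between $0$ and $\rho_k\|y_k\|^2+4\|e_k\|^2/\rho_k$, which proves (9).

The vectors $e_k$ do not involve $x_0$, so a server move minimizes the $\bar\rho$-strongly convex function $x_0\mapsto\Phi$. Hence $\Phi^+-\Phi\le-c/2$.

Now consider a move of agent $k$, and drop the subscript $k$. By (4),

$$p:=\lambda^++\nabla f(x)=\nabla f(x)-v-Bh,\qquad\text{so}\qquad\|p\|+L\|h\|\le q.$$

Since $e^+=p+\nabla f(x^+)-\nabla f(x)$ and $\lambda^+-\lambda=p-e$, it follows that

$$\|e^+\|\le q,\qquad\|\lambda^+-\lambda\|^2\le2q^2+2\|e\|^2.\tag{B1}$$

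Expand (2), using $\rho(x^+-x_0)=\lambda^+-\lambda$:

$$\mathcal L^+-\mathcal L=f(x^+)-f(x)+\langle\lambda^+,h\rangle-\frac\rho2\|h\|^2+\frac{\|\lambda^+-\lambda\|^2}\rho.$$

By smoothness,

$$f(x^+)-f(x)+\langle\lambda^+,h\rangle\le\langle p,h\rangle+\frac L2\|h\|^2\le q\|h\|\le\frac{q^2}\rho+\frac\rho4\|h\|^2.$$

Adding $c/8$ and the change of the correction term in (8), we obtain

$$\Phi^+-\Phi+\frac c8\le-\frac\rho8\|h\|^2+\frac1\rho\Big(q^2+\frac98\|\lambda^+-\lambda\|^2+\frac{25}8\|e^+\|^2-3\|e\|^2\Big).$$

By (B1), the expression in parentheses is at most $\frac{51}8q^2-\frac34\|e\|^2\le8q^2$. ∎

### C. PROOF OF LEMMA 3

The vector $e_k$ does not change after the last move of agent $k$. The final state therefore satisfies $\sum_k\|e_k\|^2/\rho_k\le D$.

Let $\delta_k$ be the change of $\lambda_k$ in that move. Immediately after it, $x_k-x_0=\delta_k/\rho_k$, and at most $m$ server moves follow. By Cauchy–Schwarz,

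$$\sum_k\rho_k\|x_k-x_0\|^2\le(m+1)\Big(\sum_k\frac{\|\delta_k\|^2}{\rho_k}+\sum_{\text{server moves}}c\Big)\le(m+1)D.$$

Finally, let $x_k',\lambda_k'$ be the agents' variables at the last server move. Its optimality condition is $\sum_k[\lambda_k'+\rho_k(x_k'-x_0)]\in\partial g(x_0)$. This subgradient differs from $\sum_k\lambda_k$ by $\sum_kw_k$, where

$$w_k=(\lambda_k'-\lambda_k)+\rho_k(x_k'-x_k)+\rho_k(x_k-x_0).$$

Each agent has moved at most $m$ times since then, so Cauchy–Schwarz gives

$$\begin{aligned}\frac1{\bar\rho}\Big\|\sum_kw_k\Big\|^2\le\sum_k\frac{\|w_k\|^2}{\rho_k}&\le3\sum_k\Big(\frac{\|\lambda_k'-\lambda_k\|^2}{\rho_k}+\rho_k\|x_k'-x_k\|^2\Big)+3(m+1)D\\&\le(6m+3)D.\end{aligned}$$

The three bounds add up to $R^2\le(7m+5)D\le12mD$. ∎

### D. PROOF OF THEOREM 1

Let $D_s$ be the total cost of epoch $s$. Let $Q_s$ and $H_s$ be the sums of $8q^2/\rho_k$ and of $\rho_k\|h\|^2/8$ over its agent moves. Summing (10) gives

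$$\Phi_{s+1}-\Phi_s+D_s/8\le Q_s-H_s.\tag{D1}$$

Lemma 1 gives $\mathbb EQ_s\le\mathbb EH_s$, and (9) gives $\Phi\ge F^*$. Telescoping (D1) therefore yields $\sum_{s\ge0}\mathbb ED_s\le8\Delta$.

For $s\ge1$, apply Lemma 3 with $m=2T$ to the run from the start of epoch $s-1$ to any state of epoch $s$. This gives

$$r_s^2\le24T(D_{s-1}+D_s),\tag{D2}$$

and (11) follows.

The smallest of the first $S$ terms in (11) is at most $384T\Delta/S$, which proves (a).

By (11), $\mathbb Er_s^2\to0$, and $\sum_sr_s^2<\infty$ almost surely. On that event the residuals tend to zero. Since each $\nabla f_k$ is continuous and $\partial g$ has a closed graph, every accumulation point is then a KKT point. This proves (b).

By (9) and (10), every state satisfies $F(x_0)\le\Phi_0+\sum_sQ_s$. The right side is almost surely finite, because $\sum_s\mathbb EQ_s\le\sum_s\mathbb ED_s/8\le\Delta$. If $F$ is coercive, $x_0$ thus stays bounded. So do $x_k$ and $\lambda_k=e_k-\nabla f_k(x_k)$, since the residuals tend to zero. Together with (b), this proves (c). ∎

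### E. PROOF OF THEOREM 2

Fix a sample path. Below, $C$ denotes positive constants that depend neither on the path nor on $s$. Under (7), Lemma 1 gives $Q_s\le H_s$. By (D1) and (9), the sequence $\Phi_s$ is nonincreasing in $[F^*,\Phi_0]$, and

$$a_s:=\Phi_s-\Phi_{s+1}\quad\text{satisfies}\quad D_s/8\le a_s\le\Delta.$$

Consider the state at the end of epoch $s$. It has $F(x_0)\le\Phi_0$ by (9), and $R^2\le96Ta_s$ by Lemma 3. Moreover,

$$\operatorname{dist}(0,\partial F(x_0))\le\operatorname{dist}\Big(\sum\nolimits_k\lambda_k,\partial g(x_0)\Big)+\sum_k\big(\|e_k\|+L_k\|x_k-x_0\|\big)\le C\sqrt{a_s}.$$

For every $u\in[\Phi_{s+1},\Phi_s]$, (9) gives $0\le u-F(x_0)\le a_s+4R^2\le Ca_s$. Using (12), $\theta\ge1/2$ and $a_s\le\Delta$, we get

$$\operatorname{dist}(u,V)^\theta\le(Ca_s)^\theta+\operatorname{dist}(F(x_0),V)^\theta\le C\sqrt{a_s}.$$

If $a_s>0$, take reciprocals and integrate over this interval, which has length $a_s$. The intervals for different $s$ have disjoint interiors, so

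$$\sum_{s\ge0}\sqrt{a_s}\le C\int_{F^*}^{\Phi_0}\frac{du}{\operatorname{dist}(u,V)^\theta}.\tag{E1}$$

The integral does not depend on the path, and it is finite because $V$ is finite and $\theta<1$.

By (D2) and (E1), $\sum_{s\ge1}r_s\le C_1$ for a deterministic $C_1$. Hence $\min_{1\le s\le S}\mathbb Er_s\le C_1/S$, which gives (13).

Epoch $s$ contains at most $(K+1)T$ moves, so the state travels a distance of at most $C\sqrt{D_s}$ during it. By (E1), the length of the whole trajectory has a deterministic bound. The iterates therefore converge on every path, and in mean by dominated convergence. Since $r_s\to0$, the limit is a KKT point. ∎

## REFERENCES

[1] L. Wu, Y. Wang, and T. Shi, "A flexible stochastic multi-agent ADMM method for large-scale distributed optimization," *IEEE Access*, vol. 10, 2022, doi: 10.1109/ACCESS.2021.3120017.

[2] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Proc. Adv. Neural Inf. Process. Syst.*, vol. 26, 2013, pp. 315–323.

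[3] H. Chen, H. C. Wu, S. C. Chan, and W. H. Lam, "A stochastic quasi-Newton method for large-scale nonconvex optimization with applications," 2019, *arXiv:1912.04456*.

[4] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, no. 1, pp. 1–122, 2011.

[5] M. Hong, Z.-Q. Luo, and M. Razaviyayn, "Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems," *SIAM J. Optim.*, vol. 26, no. 1, pp. 337–364, 2016.

[6] F. Huang, S. Chen, and Z. Lu, "Stochastic alternating direction method of multipliers with variance reduction for nonconvex optimization," 2016, *arXiv:1610.02758*.

[7] S. Zheng and J. T. Kwok, "Stochastic variance-reduced ADMM," 2016, *arXiv:1604.07070*.

[8] F. Huang, S. Chen, and H. Huang, "Faster stochastic alternating direction method of multipliers for nonconvex optimization," in *Proc. 36th Int. Conf. Mach. Learn.*, 2019.

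[9] F. Bian, J. Liang, and X. Zhang, "A stochastic alternating direction method of multipliers for non-smooth and non-convex optimization," 2020, *arXiv:2012.07401*.

[10] S. Zhou and G. Y. Li, "Federated learning via inexact ADMM," 2022, *arXiv:2204.10607*.

[11] Z. Wang, K. Ji, Y. Zhou, Y. Liang, and V. Tarokh, "SpiderBoost and momentum: Faster variance reduction algorithms," in *Proc. Adv. Neural Inf. Process. Syst.*, vol. 32, 2019.

[12] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods," *Math. Program.*, vol. 137, pp. 91–129, 2013.

[13] C. Josz, "Global convergence of the gradient method for functions definable in o-minimal structures," 2023, *arXiv:2303.03534*.

[14] X. Li, A. Milzarek, and J. Qiu, "Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality," 2021, *arXiv:2110.04926*.

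[15] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, vol. 17, no. 4, pp. 1205–1223, 2007.
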